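# Lower Estimates for Greedy Expansions with Restricted Depth Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nelson and Temlyakov showed that greedy expansions of elements $f\in A_1(\mathcal D)$ can converge at the rate $m^{-2/7}$, which beats the supposed barrier $m^{-1/4}$. We prove that the barrier is real when each greedy step searches a finite initial part of the dictionary and this part grows at every step.

For every deterministic rule that computes coefficients from $f$ and the elements inspected so far, we construct a dictionary and an average $f$ of two of its elements whose residuals satisfy
$$\sum_m m^{-2}\|f_m\|^{-4}<\infty .$$
This condition describes exactly which monotone rates can be guaranteed, and prescribed coefficients attain all of them. In the same setting the DeVore–Temlyakov estimate $m^{-1/6}$ is the exact order for the Pure Greedy Algorithm. If the search is extended only after the steps $m_k$, convergence this slow can occur if and only if $\sum_k(1-m_k/m_{k+1})^2<\infty$.

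## 1. Introduction

Throughout, $H$ is a real Hilbert space, and a dictionary is a sequence $\mathcal D=\{\psi_k\}_{k=1}^\infty$ of unit vectors with dense span. For a set $E$ of unit vectors, put $E^\pm:=E\cup(-E)$ and let $A_1(E)$ be the closed convex hull of $E^\pm$. A *greedy expansion* of $f$ is a series
$$f\sim\sum_{j=1}^\infty c_jg_j,\qquad f_m:=f-\sum_{j=1}^m c_jg_j,$$
in which $g_m$ maximizes $\langle f_{m-1},g\rangle$ over $\mathcal D^\pm$. The coefficients are ours to choose.

The Pure Greedy Algorithm (PGA) takes $c_m=\langle f_{m-1},g_m\rangle$. For $f\in A_1(\mathcal D)$, DeVore and Temlyakov (1996) obtained
$$\|f_m\|\le m^{-1/6}.$$
The exponent was raised to $11/62$ by Konyagin and Temlyakov (1999) and to $0.182\ldots$ by Sil′nichenko (2004). After lower estimates by Livshitz and Temlyakov (2003) and Livshitz (2009), Klusowski and Siegel (2025) showed that Sil′nichenko's exponent is optimal.

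Other coefficients do better. Fix $t,b\in(0,1]$. The Weak Greedy Algorithm with parameter $b$, or WGA($b$), accepts any $g_m$ whose inner product with $f_{m-1}$ is at least $t$ times the supremum. It then takes $c_m=b\langle f_{m-1},g_m\rangle$. The next estimate is due to Temlyakov (2007a).

**Theorem 1.1.** *For $f\in A_1(\mathcal D)$ the residuals of WGA($b$) with weakness $t$ satisfy*
$$\|f_m\|\le C(t,b)\,m^{-r(t,b)},\qquad r(t,b):=\frac{(2-b)t}{2(2+(2-b)t)}.$$

Here $r(1,1)=1/6$, and the supremum of $r(t,b)$ is $1/4$. The prescribed coefficients $c_m=m^{-3/4}$ also give every exponent below $1/4$ (see Temlyakov (2007a,b) and Theorem 1.3 of Nelson and Temlyakov (2013)). Nelson and Temlyakov (2013) went beyond $1/4$ by proving the rate $m^{-2/7}$ for $t=1$ and small $b$. Klusowski and Siegel (2025) note that Sil′nichenko's method gives exponents tending to about $0.305$ as $b\to0$.

These improvements of Theorem 1.1 share one idea. The greedy choice at an early step bounds the inner products of the early residual with elements selected later. This requires the later elements to have been searched already.

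A computation that inspects finitely many elements at a time need not have that property. The usual model for it is *restricted depth search* (Donoho (2001), Temlyakov (2005)), given by Algorithm 1. WGA($b$) of depth $\mathcal N$ is defined in the same way, with $\mathcal D_m$ in place of $\mathcal D$ at step $m$.

> **Algorithm 1: Greedy expansion of depth $\mathcal N$**
>
> **Input:** $f_0:=f$, $\mathcal D$, and a nondecreasing sequence $\mathcal N=\{N_m\}_{m\ge1}$ of positive integers.
>
> **for** $m\ge1$ **do**
>
> - Searched set: $\mathcal D_m:=\{\psi_1,\dots,\psi_{N_m}\}$.
> - Greedy choice: $g_m$ maximizes $\langle f_{m-1},g\rangle$ over $\mathcal D_m^\pm$.
> - Residual: choose $c_m\in\mathbb R$ and put $f_m:=f_{m-1}-c_mg_m$.

Some relation between $f$ and the enumeration is needed for any rate to hold. We use the class
$$A_1(\mathcal D,\mathcal N):=\{f:\ \operatorname{dist}(f,A_1(\mathcal D_m))\le 1/m\ \text{ for all } m\}\subset A_1(\mathcal D).$$
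If $N_m\ge m^{1/s}$, it contains every $f$ that lies within $n^{-s}$ of $A_1(\{\psi_1,\dots,\psi_n\})$ for all $n$. On classes of this kind, a large enough polynomial depth leaves the rate $m^{-1/2}$ of the Orthogonal Greedy Algorithm intact (Temlyakov (2005); see also Barron et al. (2008)). We ask what happens to expansions.

**Problem 1.2.** *How far can Theorem 1.1 be improved, by a better analysis or by better coefficients, when the depth of the search is restricted?*

A *rule* is a deterministic procedure that computes the real number $c_m$ from the inner products among $f,\psi_1,\dots,\psi_{N_m}$ and from the choices $g_1,\dots,g_m$. There is no restriction on its complexity, or on the sign or size of $c_m$.

**Theorem 1.3.** *Let $3\le N_1<N_2<\cdots$. For every rule there are a space $H$ and a dictionary $\mathcal D$ such that, for $f=(\psi_1+\psi_2)/2$, all greedy choices in Algorithm 1 are unique and*
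$$\sum_{m=1}^\infty\frac1{m^2\|f_m\|^4}\le C,\qquad \lim_{m\to\infty}m^{1/4}\|f_m\|=\infty,$$
*where $C$ is an absolute constant.*

This lower estimate is exact.

**Theorem 1.4.** *Let $3\le N_1<N_2<\cdots$, and let $\{\varepsilon_m\}$ be positive and nonincreasing. The following are equivalent.*

1. *Some rule gives $\|f_m\|=O(\varepsilon_m)$ in Algorithm 1 for all $H$, $\mathcal D$ and $f\in A_1(\mathcal D,\mathcal N)$.*
2. *Some prescribed sequence $\{c_m\}$ does so, with a constant independent of $H$, $\mathcal D$ and $f$.*
3. *$\sum_m m^{-2}\varepsilon_m^{-4}<\infty$.*

For instance, the rate $m^{-1/4}(\ln m)^s$ can be guaranteed exactly when $s>1/4$. For WGA($b$) itself, the elementary estimate cannot be improved.

**Theorem 1.5.** *Let $3\le N_1<N_2<\cdots$ and $t,b\in(0,1]$. WGA($b$) of depth $\mathcal N$ satisfies $\|f_m\|\le C(t,b)m^{-r(t,b)}$ on $A_1(\mathcal D,\mathcal N)$. For some $H$ and $\mathcal D$, one of its realizations for $f=(\psi_1+\psi_2)/2$ satisfies*
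$$\|f_m\|\ge\operatorname{dist}\big(f,\operatorname{span}\{g_1,\dots,g_m\}\big)\ge c(t,b)\,m^{-r(t,b)},\qquad m=1,2,\dots$$

So the exact order for the PGA is $m^{-1/6}$, even if all coefficients are recomputed at the end. The closest earlier result is the example of Klusowski and Siegel (2025). Listed in the order in which its elements are used, it gives the lower estimate $cm^{-\alpha}$ for every $\alpha>0.182\ldots$. By Sil′nichenko's theorem, no run with a full search can be as slow as $m^{-1/6}$.

Our last result measures what is gained by extending the search less often. A *schedule* is a sequence of integers $0=m_0<m_1<\cdots$. We say that $\mathcal N$ *follows* the schedule if $N_m$ is constant on each *epoch* $m_k<m\le m_{k+1}$. Put
$$L_k:=m_{k+1}-m_k,\qquad S(m):=\sum_{k:\,m_{k+1}\le m}\Big(1-\frac{m_k}{m_{k+1}}\Big)^2 .$$

**Theorem 1.6.** *Let $t,b\in(0,1]$. There are positive constants $C_1,C_2,C_3$, depending only on $t$ and $b$, such that the following holds for WGA($b$) whenever its depth $\mathcal N$ follows the schedule $\{m_k\}$.*

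*(a) For every dictionary, every $f\in A_1(\mathcal D,\mathcal N)$ and every realization,*
$$\|f_m\|\le C_1m^{-r(t,b)}e^{-C_2S(m)}.$$

*(b) Suppose that $m_{k+1}/m_k\to1$ and $N_{m_k+1}-N_{m_k}\ge L_k$ for all $k$, where $N_0:=2$. Then for some $H$ and $\mathcal D$, one of the realizations for $f=(\psi_1+\psi_2)/2$ satisfies*
$$\|f_m\|\ge c\,m^{-r(t,b)}e^{-C_3S(m)},\qquad m=1,2,\dots,$$
*with $c>0$ depending on $t$, $b$ and the schedule.*

Consequently, a schedule admits a depth sequence and an example in $A_1(\mathcal D,\mathcal N)$ with $\inf_m m^{r(t,b)}\|f_m\|>0$ if and only if
$$\sum_k(1-m_k/m_{k+1})^2<\infty. \tag{1}$$

All our lower estimates concern restricted search. They do not determine the best exponent for a full search, and Theorem 1.3 makes no claim about randomized rules.

Section 2 contains the upper estimates. It uses the monotone quantities of DeVore and Temlyakov (1996) and Temlyakov (2007a), together with the two-sided estimate of $\langle f_i,f_j\rangle$ from Konyagin and Temlyakov (1999) and Nelson and Temlyakov (2013).

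Section 3 contains the lower estimates. As in Livshitz and Temlyakov (2003), Livshitz (2009) and Klusowski and Siegel (2025), the dictionary is built along the run, and each new element combines the residual, a correction and a fresh direction. The new ingredient is an auxiliary vector that supplies the correction. It reduces the construction to inequalities among three numbers, and these inequalities can be maintained against arbitrary coefficients.

## 2. Upper estimates

### 2.1. Prescribed coefficients

We prove that statement 3 of Theorem 1.4 implies statement 2. Put $w_k:=\kappa/(k\varepsilon_{2k}^2)$, with $\kappa>0$ so small that $\sum w_k^2\le1$. Define
$$B_m:=\Big(1+\sum_{k\le m}w_k\Big)^{1/2},\qquad c_m:=B_m-B_{m-1}.$$
Then $c_m\le c_mB_m\le w_m\le1$. The terms with $k\ge m/2$ show that $B_m^2\ge\kappa\varepsilon_m^{-2}/2$.

The residual $f_{m-1}$ lies within $1/m$ of $B_{m-1}A_1(\mathcal D_m)$, so
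$$\|f_{m-1}\|^2\le B_{m-1}\langle f_{m-1},g_m\rangle+\|f_{m-1}\|/m.$$
With $\xi:=c_m/B_{m-1}\le1$, this gives
$$\|f_m\|^2\le(1-2\xi)\|f_{m-1}\|^2+2\xi\|f_{m-1}\|/m+c_m^2 .$$
Multiply by $B_m^2=(1+\xi)^2B_{m-1}^2$ and use $(1-2\xi)(1+\xi)^2\le1$. For $q_m:=B_m\|f_m\|$ we get
$$q_m^2\le q_{m-1}^2+8w_mq_{m-1}/m+w_m^2 .$$
Since $q_0\le1$ and $\sum w_m/m<2$, the number $M:=\max_{k\le m}q_k$ satisfies $M^2\le2+16M$. Hence $\|f_m\|\le17/B_m\le C\varepsilon_m$. $\square$

### 2.2. Rate of convergence of WGA($b$)

We prove Theorem 1.6(a). In this subsection $c$ and $C$ denote positive constants that depend only on $t$ and $b$. Let
$$\theta:=(1-b/2)t,\qquad a_j:=\|f_j\|^2,\qquad d_j:=\langle f_j,g_{j+1}\rangle .$$
Then $0<\theta<1$, $r(t,b)=\theta/(2+2\theta)$ and $a_{j+1}=a_j-b(2-b)d_j^2$. In particular, $b\sum_{l<i}d_l\le\sqrt i$ by the Cauchy–Schwarz inequality. For $i\le j$, the definition of the class gives
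$$\langle f_j,f_i\rangle\le\frac{d_j}t\Big(1+b\sum_{l<i}d_l\Big)+\frac{\|f_j\|}{j+1}. \tag{2}$$

We first dispose of the last term. Fix $m$. Since $S(m)\le1+\ln m$, there is nothing to prove if $a_m\le9/(m+1)$. Otherwise, let $s\ge1$ be the least integer such that $a_j>9/(j+1)$ for all $s\le j\le m$. Then $9/(s+1)<a_s\le9/s$.

For these $j$ we have $\|f_j\|/(j+1)<d_j/t$, because otherwise (2) with $i=j$ would give $a_j\le9/(j+1)$. Set $B_s:=3\sqrt s$ and $B_{j+1}:=B_j+bd_j$. Now (2) yields
$$\langle f_j,f_i\rangle\le d_jB_i/t,\qquad s\le i\le j\le m. \tag{3}$$

For $s\le j\le m$ define
$$P_j:=a_jB_j^{2\theta},\qquad \rho_j:=\frac{B_j^2}{a_j},\qquad y_j:=\frac{d_jB_j}{ta_j},\qquad \xi_j:=\frac{bd_j}{B_j}=\frac{bty_j}{\rho_j}.$$
By (3), $y_j\ge1$. Also $P_s\le81s^{\theta-1}$ and $s^2\le\rho_s\le s(s+1)$. For $j<m$ we have $a_{j+1}=a_j(1-2\theta\xi_jy_j)$ and $B_{j+1}=B_j(1+\xi_j)$. Therefore
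$$\lambda_j:=\ln\frac{P_j}{P_{j+1}}\ge2\theta\xi_j(y_j-1)\ge0,\qquad \xi_j\le\frac{bt}{\rho_j}+\frac{\lambda_j}{2\theta}. \tag{4}$$
From (4), $\rho_j\geq 1$ and the identity $\rho_{j+1}=\rho_je^{\lambda_j}(1+\xi_j)^{2+2\theta}$ we obtain
$$\rho_j+bt\le\rho_{j+1}\le(\rho_j+15)e^{3\lambda_j/\theta}. \tag{5}$$
In particular $\rho_j\ge btj$. With $\Lambda:=\sum_{s\le j<m}\lambda_j$, it follows that
$$a_m^{1+\theta}=P_m\rho_m^{-\theta}\le Cm^{-\theta}\exp\big(-\Lambda-(1-\theta)\ln s\big).$$
It remains to show that
$$S(m)\le C(1+\ln s+\Lambda). \tag{6}$$

Call an index $j$ *large* if $\rho_j>30j$. Put $\mu_j:=\lambda_j+1/j$ for large $j$, and $\mu_j:=\lambda_j$ otherwise. By (5), the numbers $U_j:=\max(\rho_j/j,15)$ satisfy
$$U_{j+1}\le\frac{jU_j+15}{j+1}\,e^{3\lambda_j/\theta}.$$
The fraction is always at most $U_j$, and it is at most $U_je^{-1/(4j)}$ when $j$ is large. Since $U_s\le15s$ and $U_m\ge15$, we conclude that
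$$\sum_{s\le j<m}\mu_j\le C(\Lambda+\ln s). \tag{7}$$

**Lemma 2.1.** *Let $n,\ell$ be integers with $1\le\ell\le\theta n/14$, and let $I:=[n,n+2\ell)\subset[s,m)\cap[m_k,m_{k+1})$. Then $\sum_{j\in I}\mu_j\ge c(\ell/n)^2$.*

*Proof.* Split $I$ into $\ell$ pairs $(i,j)$ with $j=i+\ell$. For each pair put $\sigma:=B_j/B_i-1$.

**Case (A): some pair has $\sigma>\theta/6$.** By (4),
$$\frac\theta7\le\ln(1+\sigma)\le\sum_{l=i}^{j-1}\xi_l\le\frac\ell n+\frac1{2\theta}\sum_{l\in I}\lambda_l .$$
Hence $\sum_{l\in I}\lambda_l\ge\theta^2/7$.

**Case (B): at least $\ell/2$ indices in $I$ are large.** Then $\sum_{l\in I}\mu_l\ge\ell/(4n)$.

**Case (C): neither of the above holds.** The elements $g_{i+1},\dots,g_j$ were all searched at step $i+1$. Using this fact, (3), and $P_j\le P_i$, we get
$$a_i(1-\sigma y_i)=a_i-(B_j-B_i)\frac{d_i}t\le\langle f_j,f_i\rangle\le\frac{y_ja_j}{1+\sigma}\le\frac{y_ja_i}{(1+\sigma)^{1+2\theta}} .$$
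Since $\sigma\le\theta/6$, it follows that
$$(y_i-1)+(y_j-1)\ge1-\sigma-(1+\sigma)^{-1-2\theta}\ge2\theta\sigma-6\sigma^2\ge\theta\sigma .$$

An index $l\in I$ that is not large has $\xi_l\ge\xi_*:=bt/(60n)$. Thus every pair has $\sigma\ge\sum_{l=i}^{j-1}\xi_l\ge\ell\xi_*/2$. At least $\ell/2$ pairs contain no large index. For each of them, (4) gives $\lambda_i+\lambda_j\ge\theta^2\xi_*^2\ell$. Summing over these pairs proves the lemma. $\square$

Consider an epoch with $s\le m_k<m_{k+1}\le m$ and $L_k\ge28/\theta$. Apply the lemma with $\ell=\lfloor\theta L_k/28\rfloor$ and $n=m_{k+1}-2\ell$. It gives
$$(L_k/m_{k+1})^2\le C\sum_{m_k\le j<m_{k+1}}\mu_j .$$
The epochs with $L_k<28/\theta$ contribute at most $C$ to $S(m)$ in total. Those with $m_k<s$ contribute at most $2+\ln s$. Thus (7) implies (6), and Theorem 1.6(a) is proved. $\square$

## 3. Lower estimates

We work in $\ell_2\oplus\ell_2$. The construction takes place in the first summand. An orthonormal basis of the second summand supplies *fillers*, which occupy the unused positions of the dictionary and are orthogonal to all residuals. At the end, $H$ is taken to be the closed span of the listed elements. This changes no inner products.

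### 3.1. Configurations

A *configuration* consists of a finite set $\Phi$ of unit vectors, a nonzero vector $x=\sum_{\varphi\in\Phi}\gamma_\varphi\varphi$ with all $\gamma_\varphi\ge0$, a number $d>0$, and a vector $u$, such that
$$\langle u,\varphi\rangle=1,\qquad|\langle x,\varphi\rangle|<d\qquad(\varphi\in\Phi).$$
The vector $x$ will be the residual. The vector $u$ is auxiliary and never enters the dictionary. Write
$$a:=\|x\|^2,\qquad B:=\sum\gamma_\varphi=\langle u,x\rangle,\qquad X:=x/d,\qquad z:=u-X,$$
$$R:=\|X\|^2,\qquad Z:=\|z\|^2,\qquad p:=\langle z,X\rangle .$$
Then
$$a=d^2R,\qquad B=d(R+p),\qquad p\ge0, \tag{8}$$
where the last relation holds because $a=\sum\gamma_\varphi\langle x,\varphi\rangle\le dB$. The inequality $a\le dB$ is the one behind Theorem 1.1. We will keep it close to equality by keeping $p$ small compared with $R$.

Call a configuration *$L$-admissible* if
$$p\le2Z,\qquad16L\le Z\le R/32 .$$
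We may always add to $u$ a vector orthogonal to everything constructed so far. This *raises* $Z$ to any larger value and leaves $a,B,d,R,p$ unchanged.

To start, take $R_0\ge512$ and orthonormal vectors $e,e'$. Put
$$\sigma:=\frac{\sqrt{R_0}}{R_0+1},\qquad\psi_{1,2}:=\sigma e\pm\sqrt{1-\sigma^2}\,e',\qquad x:=f=\sigma e,\qquad d:=\frac1{R_0+1},\qquad u:=\frac e\sigma. \tag{9}$$
With $\Phi=\{\psi_1,\psi_2\}$, this is a configuration with $B=1$, $R=R_0$, $p=1$ and $Z=1/R_0$.

**Lemma 3.1.** *Let $t\in(0,1]$ and $L\in\mathbb N$, and let an $L$-admissible configuration be given. There are $\delta\in(0,6/R]$ and unit vectors $\varphi_1,\dots,\varphi_L$ with $\langle u,\varphi_i\rangle=1$ that have the following property. For $c_1,\dots,c_L\ge0$ put*
$$T:=\sum c_i,\qquad x':=x+\sum c_i\varphi_i,\qquad d':=d-\delta T,$$
*and assume that*
$$(1-t\delta)c_i\le(1+t)d',\qquad i=1,\dots,L. \tag{10}$$
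*Then $d'>0$ and*
$$|\langle x',\varphi\rangle|<d'\quad(\varphi\in\Phi),\qquad\langle x',\varphi_i\rangle=-td'+(1-t\delta)c_i\in[-d',d']. \tag{11}$$
*The numbers $R',Z',p'$ formed from $x',d',u$ satisfy*
$$R'\ge R,\qquad p'\ge0,\qquad\max(Z',p'/2)\le Z-\frac T{2d}. \tag{12}$$

*Proof.* Define
$$\eta:=\frac{(1+t)R+tp}{ZR-p^2},\qquad\delta:=\frac{tZ+(1+t)p}{ZR-p^2},\qquad v:=\eta z-\delta X .$$
Admissibility gives $p^2\le ZR/8$, so $0<\eta\le3/Z$ and $0<\delta\le6/R$. In particular,
$$\eta L\le3/16,\qquad\delta L\le1/80. \tag{13}$$
Direct substitution shows that
$$\langle v,z\rangle=\eta Z-\delta p=1+t,\qquad\langle v,X\rangle=\eta p-\delta R=-t .$$
Hence $\langle v,u\rangle=1$ and $\|v\|^2=(1+t)\eta+t\delta$.

Let $J$ be the $L\times L$ matrix of ones. By (13), the eigenvalues of $(1-t\delta)I-(1+t)\eta J$ exceed $1/2$. Choose $e_1,\dots,e_L$ with this Gram matrix, orthogonal to everything constructed so far, and put
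$$\varphi_i:=v+e_i.$$
Then $\|\varphi_i\|=1$, $\langle u,\varphi_i\rangle=1$, $\langle x,\varphi_i\rangle=-td$, and $\langle\varphi_i,\varphi_j\rangle=t\delta$ for $i\ne j$. Condition (10) forces $d'>0$, since $d'=d$ when all $c_i$ vanish. The second part of (11) follows.

Put $\beta_i:=c_i/d'$, $\beta:=\sum\beta_i$ and $\alpha:=\beta\eta$. By (10) and (13), $0\le\alpha<1/2$. The choice of $d'$ gives
$$x'/d'=X+W,\qquad W:=\alpha z+\sum\beta_ie_i .$$
For $\varphi\in\Phi$ we therefore have
$$\langle x'/d',\varphi\rangle=(1-\alpha)\langle X,\varphi\rangle+\alpha\in(-1,1).$$
This proves (11), and $p'\ge0$ follows as in (8).

Next, by (10) and $\eta Z=1+t+\delta p$,
$$\|W\|^2=\alpha^2Z+(1-t\delta)\sum\beta_i^2-(1+t)\eta\beta^2\le(1+t)\beta+\alpha\beta\delta p\le\alpha Z .$$
Consequently,
$$\begin{aligned}R'&=R+2\alpha p+\|W\|^2\ge R,\\ Z'&=(1-2\alpha)Z+\|W\|^2\le(1-\alpha)Z,\\ p'&=(1-\alpha)p+\alpha Z-\|W\|^2\le(2-\alpha)Z .\end{aligned}$$
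Since $\alpha Z\ge\beta\ge T/d$, we obtain (12). $\square$

**Remark 3.2.** If all $c_i$ are positive and (10) is strict, then $\Phi\cup\{\varphi_1,\dots,\varphi_L\}$, $x'$, $d'$, $u$ again form a configuration, with $B'=B+T$.

### 3.2. Arbitrary coefficients

We prove Theorem 1.3, using Lemma 3.1 with $t=L=1$. Start from (9) with $R_0=512$, and raise $Z$ to $16$. A rule sees only the part of the dictionary listed so far, so we may list the rest while the algorithm runs. At least one new position is available at every step.

The run is divided into *rounds*. At the start of a round, the residual is the vector $x$ of a $1$-admissible configuration with $Z=16$, and the listed elements are $\Phi$ and fillers. List the vector $\varphi:=\varphi_1$ of Lemma 3.1 in a new position, and put fillers in the other new positions. The unique greedy choice is $-\varphi$, so the rule produces a residual $x+c\varphi$ with $c\in\mathbb R$. Condition (10) reads $c\le c_*:=2d/(1+\delta)$.

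**Case (A): $0<c<c_*$.** By Remark 3.2 and (12), raising $Z'$ to $16$ gives a new $1$-admissible configuration. The round ends.

**Case (B): $c\le0$ or $c\ge c_*$.** Let $\bar c$ be the nearer of the points $0$ and $c_*$, and let $\bar d:=d-\delta\bar c$. Applying (11) at $\bar c$, we get
$$|\langle x+c\varphi,\varphi\rangle|=\bar d+|c-\bar c|>|\langle x+c\varphi,\psi\rangle|\qquad(\psi\in\Phi).$$
We list only fillers at the next step. The unique greedy choice is then $\varphi$ or $-\varphi$, so the next residual is again of the form $x+c\varphi$. The round continues with this new value of $c$.

This defines the dictionary. Let $a_n,B_n$ belong to the configuration reached after $n$ rounds. If some round never ends, extend both sequences by their last values.

A completed round replaces $a$ by $a'=a-c(2d-c)<a$ and $B$ by $B'=B+c$. Within a round, $\|x+c\varphi\|^2\ge a-d^2\ge a/2$. Each round takes at least one step, so
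$$\|f_m\|^2\ge a_m/2. \tag{14}$$

We claim that the quantity $Q:=aB^2-32a^2$ satisfies, for every completed round,
$$Q'-Q\ge\tfrac1{18}(B'^2-B^2)^2. \tag{15}$$
This inequality is homogeneous, so we may measure $a,B,c$ in units in which $d=1$. Then $a=R\ge512$, $B=R+p$, $0\le p\le32$ and $0<c<2$. Expanding gives
$$a'B'^2-aB^2=-2pBc+c^2(B^2-4B+a)+2c^3(B-1)+c^4\ge-64Bc+c^2(B^2-4B).$$
Since $a+a'\ge2R-1\ge B$, we also have
$$32(a^2-a'^2)\ge32c(2-c)B=64Bc-32Bc^2 .$$
Adding these inequalities gives $Q'-Q\ge c^2(B^2-36B)\ge c^2B^2/2$. As $B'^2-B^2\le3cB$, this proves (15).

The number $Q_0=a_0(1-32a_0)$ is a positive absolute constant. Put $h_k:=(B_k^2-B_{k-1}^2)/Q_k$. By (15),
$$\sum_kh_k^2\le18\sum_k\frac{Q_k-Q_{k-1}}{Q_k^2}\le\frac{18}{Q_0}.$$
By (14), the monotonicity of $Q_k$, and $B_0=1$,
$$\frac1{2\|f_m\|^2}\le\frac1{a_m}\le\frac{B_m^2}{Q_m}\le\frac1{Q_0}+\sum_{k\le m}h_k .$$
Hardy's inequality $\sum_m(m^{-1}\sum_{k\le m}h_k)^2\le4\sum_kh_k^2$ gives the first assertion of Theorem 1.3. The second follows because $\sum_{k\le m}h_k=o(\sqrt m)$ for every square-summable sequence. $\square$

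Theorem 1.4 now follows. Statement 1 implies statement 3 by Theorem 1.3, statement 3 implies statement 2 by Section 2.1, and statement 2 plainly implies statement 1. $\square$

### 3.3. The lower estimate for WGA($b$)

We prove Theorem 1.6(b). Define
$$Y_{-1}:=0,\qquad Z_k:=\max(16L_k,Y_{k-1}),\qquad Y_k:=Z_k-btL_k/4 .$$
Then $Z_k\le16\max_{i\le k}L_i=o(m_k)$. We can therefore choose $R_0$ so that
$$R_0+btm_k\ge64Z_k\qquad\text{for all }k. \tag{16}$$
Start from (9) and raise $Z$ to $Z_0$.

Suppose inductively that $f_{m_k}$ is the vector $x$ of an $L_k$-admissible configuration with $Z=Z_k$, and that the listed elements are $\Phi$ and fillers. Apply Lemma 3.1 with $L=L_k$. List $\varphi_1,\dots,\varphi_L$ in the positions that open at step $m_k+1$, adding fillers if necessary. Put
$$d^{(0)}:=d,\qquad c_i:=btd^{(i-1)},\qquad d^{(i)}:=d^{(i-1)}-\delta c_i .$$
By (13), $d/2<d^{(i)}\le d$. Hence each vector $(c_1,\dots,c_i,0,\dots,0)$ satisfies (10) strictly.

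By (11), the inner product of $x+c_1\varphi_1+\dots+c_i\varphi_i$ with any listed element is at most $d^{(i)}$ in modulus. For $i<L$, its inner product with $-\varphi_{i+1}$ equals $td^{(i)}$. Thus $-\varphi_1,\dots,-\varphi_L$ are legitimate successive choices of WGA($b$), with coefficients $c_1,\dots,c_L$.

For $j=m_k+i$ with $0\le i\le L$, let $a_j,B_j,R_j,p_j$ be formed from $f_j$, $d^{(i)}$ and $u$. As in Section 2.2, put $\rho_j:=B_j^2/a_j$ and $P_j:=a_jB_j^{2\theta}$. By (12), $0\le p_j\le2Z_k\le R_j/16$, so
$$R_j+p_j\le\rho_j=(R_j+p_j)^2/R_j\le2R_j .$$
By (8), for $m_k\le j<m_{k+1}$,
$$a_{j+1}=a_j\Big(1-\frac{2\theta bt}{R_j}\Big),\qquad B_{j+1}=B_j\Big(1+\frac{bt}{R_j+p_j}\Big). \tag{17}$$
Since $2\theta bt\le1$, it follows that
$$\rho_j+bt\le\rho_{j+1}\le\rho_j(1+4/R_j)\le\rho_j+8. \tag{18}$$

At the end of the epoch $T\ge btL_kd/2$. So (12) gives $\max(Z',p'/2)\le Y_k\le Z_{k+1}$, and we raise $Z'$ to $Z_{k+1}$. By (18) and (16),
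$$R_{m_{k+1}}\ge\tfrac12\rho_{m_{k+1}}\ge\tfrac12(R_0+btm_{k+1})\ge32Z_{k+1}.$$
The new configuration is $L_{k+1}$-admissible, which completes the induction.

We now estimate the residuals. For $m_k\le j<m_{k+1}$ we have $R_j\ge\max(512L_k,btm_k/2)\ge btm_{k+1}/4$. Apply the bounds $\ln(1-y)\ge-y-y^2$ and $\ln(1+y)\ge y-y^2/2$, valid for $0\le y\le1/2$, to (17). They give
$$\ln\frac{P_j}{P_{j+1}}\le\frac{p_j+2}{R_j^2}\le C(t,b)\frac{Z_k}{m_{k+1}^2}. \tag{19}$$
By the definition of $Y_k$ and $Z_k$,
$$\tfrac{bt}4L_kZ_k\le Z_k^2-Y_k^2\le256L_k^2+Y_{k-1}^2-Y_k^2 .$$
Divide by $m_{k+1}^2$ and sum over all $k$ with $m_k<m$. The terms containing $Y$ have a nonpositive sum, because the weights decrease and $Y_{-1}=0$. Together with (19), this yields
$$\ln(P_0/P_m)\le C(t,b)(S(m)+1).$$
Finally, $a_m^{1+\theta}=P_m\rho_m^{-\theta}$, and $\rho_m\le\rho_0+8m$ by (18). This proves Theorem 1.6(b). $\square$

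### 3.4. Recomputing the coefficients

We prove Theorem 1.5. For the schedule $m_k=k$, the function $S$ is bounded. Theorem 1.6 therefore gives the upper estimate, and it gives an example with $a_j\ge c(j+1)^{-2r}$ and $R_j\ge c(j+1)$, where $r=r(t,b)$. In this example $Z=16$ at the start of every step.

To estimate the distance from $f$ to the span of the selected elements, we carry along a vector $y$ in the span of the vectors constructed so far. We require that
$$\langle y,x\rangle=1,\qquad\langle y,z\rangle=0,\qquad y\perp\text{ all elements selected so far}. \tag{20}$$
Such a vector exists initially, because $p^2<ZR$.

One step introduces $\varphi_1=v+e_1$ with a coefficient $c_1\le d$, and then raises $Z$ by replacing $u$ with $u+w$. Here $\|e_1\|^2\ge1/2$, and $\|w\|^2\ge c_1/(2d)$ by (12). From (20) we have $\langle y,v\rangle=-\delta/d$ and $\langle y,u\rangle=1/d$. Therefore
$$y':=y+\frac\delta d\,\frac{e_1}{\|e_1\|^2}+\Big(\frac1{d'}-\frac1d\Big)\frac w{\|w\|^2}$$
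satisfies (20) for the new configuration. The three summands are orthogonal and $d'>d/2$, so
$$\|y'\|^2-\|y\|^2\le\frac{10\delta^2}{d^2}\le\frac{360}{Ra}.$$

After $m$ steps we have $\|y\|^2\le C\sum_{j=1}^m j^{2r-1}\le Cm^{2r}$. Every $g\in\operatorname{span}\{g_1,\dots,g_m\}$ satisfies $\langle y,f-g\rangle=\langle y,f_m\rangle=1$. Hence $\|f-g\|\ge1/\|y\|\ge cm^{-r}$. $\square$

### 3.5. Examples of schedules

Take $m_k=k+\lfloor\exp(k^s)\rfloor$ for $k\ge1$, where $0<s<1$. Then $1-m_k/m_{k+1}\sim sk^{s-1}$, so (1) holds exactly when $s<1/2$.

Thus $(\ln m)^{2+\epsilon}$ extensions of the search during the first $m$ steps are enough to hold the PGA to the rate $m^{-1/6}$. For $s=1/2$ we have $S(m)\asymp\ln\ln m$, and the worst case over all depths following the schedule improves by a factor between two powers of $\ln m$.

For the doubling schedule $m_k=2^k$, $k\ge1$, we have $S(m)\asymp\ln m$. Theorem 1.6(a) then gives an exponent strictly larger than $r(t,b)$.
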